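# Packet Length Governs the Throughput–Delay Tradeoff of Linearly Coded MANETs with I.I.D. Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end delay decides which services a mobile ad hoc network (MANET) can carry. Delay models usually normalize the data sent in a slot to one packet and ignore its length $B$. This paper shows that $B$ becomes decisive once different flows may be coded together. We consider an $n$-node cell partitioned MANET with constant node density, i.i.d. mobility, equivalent-class medium access, permutation traffic and unlimited buffers. Without coding across flows, per node throughput $\lambda$ forces expected end-to-end delay $D=\Omega(n\lambda)$ for every $B$. We first construct a distributed XOR scheme that, for every fixed $\varepsilon\in(0,1/2]$ and large $n$, supports $\lambda=n^{-\varepsilon}$ with in-order delivery and $D\le n^{\varepsilon}$, using packets of $n^{O(\varepsilon^{-3}\log(1/\varepsilon))}$ bits. We then prove two converses for causal zero-error schemes whose timing does not depend on packet contents. Every binary linear scheme satisfies $n\lambda=O(D^5B(B+\log n))$. Every scheme, linear or not, that evaluates at most $S\ge1$ Boolean gates per node per slot satisfies $n\lambda=O(D^5BS\log n)$. Hence, for fixed $\varepsilon<1/6$, polynomial packet length is both necessary and sufficient for binary linear codes to achieve throughput $n^{-\varepsilon}$ with delay $n^{\varepsilon}$. The exact degree of the polynomial remains open.

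## 1 Introduction

Node mobility allows a large ad hoc network to offer constant per node throughput [2], but packets must then wait until a relay meets their destination. How short this wait can be made is a basic question for the support of delay-sensitive applications in MANETs.

Exact answers are available for particular protocols. Gao, Shen, Jiang, Takahashi and Shiratori [1] modeled the end-to-end delay of two-hop relaying with in-order reception by a Quasi-Birth-and-Death process, and pointed to general MANETs as the next goal. Buffer-limited relays were treated in [4]. For all replication protocols in a cell partitioned network, Neely and Modiano [3] proved that delay $D$ and throughput $\lambda$ satisfy $D/\lambda=\Omega(n)$.

Adjustable radio ranges and erasure codes change the form of this tradeoff [5–7]. Under fast i.i.d. mobility they give $\lambda=\Theta(\sqrt{D/n})$ [6], so high throughput still costs polynomial delay. Much smaller delays are known for a different mobility model, in which nodes stay near home points [8]. Random linear coding was studied in [9], and a six-node capacity gain from mixing flows was shown in [10]. For routing in static networks, constant-size packets give the same tradeoff as arbitrarily divisible ones [11].

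Two questions remain. The first is whether coding across flows, with packets of polynomial length, can give nearly constant throughput and delay under i.i.d. mobility. The second is whether any polynomial delay bound survives such coding, since the counting of copies used in [3] no longer applies. As far as we know, the published literature answers neither. We answer both in the network model of [1], at constant node density.

Our contributions are the following.

- We construct a distributed XOR scheme with throughput $n^{-\varepsilon}$ and expected end-to-end delay at most $n^{\varepsilon}$, for packets of $n^{O(\varepsilon^{-3}\log(1/\varepsilon))}$ bits (Theorem 1). The delay includes source queueing, control traffic and in-order delivery. With packets of $\exp(\ln^4 n)$ bits, both $D$ and $1/\lambda$ can be polylogarithmic.
- We prove that causal zero-error binary linear schemes with $B$-bit packets and content-independent timing satisfy $n\lambda=O(D^5B(B+\log n))$ (Theorem 2(a)). This holds even if every node knows all past and present node positions. For fixed $\varepsilon<1/6$, the above operating point therefore needs $B=\Omega(n^{1/2-3\varepsilon})$.
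- We extend the converse to nonlinear schemes that use at most $S$ gates per node per slot (Theorem 2(b)). For these, the same operating point needs $BS=\Omega(n^{1-6\varepsilon}/\log n)$.

Several ideas come from other areas. Each round of our scheme is an instance of the coded caching of Maddah-Ali and Niesen [12], in the array form of [14]. Treating the coded symbols of one round as the messages of the next is inspired by the delayed-feedback scheme of Maddah-Ali and Tse [13]. Our arrays use high-dimensional lattice geometry in the manner of Alon, Moitra and Sudakov [15], whose graphs were applied to caching in [16]. The closest relative of our converse is the counting bound of Golovnev, Regev and Weinstein [17] for one-shot linear index coding. To handle many slots and nonlinear codes, we use the stability of Gibbs distributions, an idea from learning theory [18, 19].

Section 2 describes the system models, and Section 3 develops the theoretical framework. Section 4 proves the two theorems, and Section 5 compares their consequences. Section 6 concludes the paper.

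## 2 System Models

This section specifies the network, its medium access control (MAC) protocol and the classes of schemes we compare.

### 2.1 Network Models

**Node mobility model:** There are $n$ nodes on a torus of $m\times m$ cells, and $n/m^2$ lies between two positive constants. In every slot, each node moves to an independent, uniformly random cell.

**Radio model:** A transmitter sends one packet of $B$ bits in a slot. The packet is heard by all other nodes in its *coverage cells*, namely its own cell and the 8 adjacent cells.

**Traffic model:** Each node is the source of one flow and the destination of another, according to a known permutation without fixed points. At the end of each slot, each source independently generates a $B$-bit packet with probability $\lambda>0$. Buffers are unlimited and initially empty.

### 2.2 MAC Protocol

We use the equivalent-class protocol of [1]. Its spacing $\alpha=\lceil(1+\Delta)\sqrt8+2\rceil\ge5$ is fixed by a constant guard factor $\Delta\ge0$, and we assume that $\alpha$ divides $m$. In each slot, the $m^2/\alpha^2$ cells of one square grid of spacing $\alpha$ are active. In each nonempty active cell, a uniformly random node becomes the transmitter. Different transmitters have disjoint coverage cells.

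As in [1], a transmitter may first perform a handshake with a random node in its coverage cells. Our scheme needs only a one-bit reply.

Throughout the paper $n$ is sufficiently large. This threshold and the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\alpha$ and on the density bounds.

### 2.3 Coding Schemes

The *environment* consists of the packet generation times, node positions, contention outcomes and any coin tosses of the nodes. It does not include packet contents, and handshakes carry information about the environment only.

A *scheme* specifies the following for each slot $t$, as arbitrary functions of the environment up to and including slot $t$:

- how each transmitter computes its packet from the packets it has generated or received;
- which packets are delivered in slot $t$, and how their destinations compute them.

Delivered packets must be correct for all packet contents. Thus a scheme is causal and zero-error, and its timing does not depend on contents. We distinguish three classes.

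**Separable schemes:** Nodes store the data of different flows separately. Each part of a transmitted or delivered packet is computed from the data of one flow, with the division into parts determined by the environment. This class contains replication, packet splitting and coding within a flow.

**Linear schemes:** Given the environment, each transmitted or delivered packet is an affine function over $\mathbb F_2$ of the packets that the node has generated or received. This includes linear codes over any field $\mathbb F_{2^e}$, with arbitrary packet splitting.

**$S$-gate schemes:** In each slot, each node evaluates at most $S\ge1$ two-input Boolean gates on constants and stored bits, and stores the results. Transmitted and delivered packets are lists of constants and stored bits. Copying is free, and the wiring may depend arbitrarily on the environment so far.

## 3 Theoretical Framework

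We first give two preliminary lemmas. We then develop the compression step behind our scheme and the potential function behind our converse.

### 3.1 Preliminaries

Let $K$ be the least power of two with $K\ge16n\ln n$. A *token* is a string of $\sigma$ bits with an origin node and a label in $\{0,\dots,K\}$. Each node is the origin of one token for each label.

The first lemma says that the network moves tokens quickly if we do not prescribe which node receives which label.

*Lemma 1*: Let $4\log_2n\le\sigma\le B/8$. There is a distributed procedure, called a *scatter*, with a fixed duration of
$$O\big((1+n\sigma/B)\log^3n\big)$$
slots, that moves or drops tokens without copying them. The movements do not depend on token contents, on traffic or on earlier slots. With probability at least $1-n^{-2}$ the scatter *succeeds*, meaning that every node ends with at least one token of every origin.

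*Proof.* See Appendix A. ∎

After a scatter, each node keeps the token with the smallest label from each origin. Since tokens are not copied, different nodes keep different labels from a given origin.

The second lemma provides a code that works for every such assignment of labels.

*Lemma 2*: There is an absolute constant $c_0\ge1$ with the following property. Let $\ln\ln n/\ln n\le\rho\le1/2$ and $G=n^{c_0\rho}$. There is a nonempty set $P$ with
$$|P|\le n^{c_0\rho^{-2}\ln(1/\rho)}$$
such that, for every $Q\in[1,n]$, there are a set $Z$, subsets $C_a\subseteq P$ and injections $\pi_a:P\setminus C_a\to Z$ for $0\le a\le K$ satisfying
$$|C_a|\le G|P|/Q,\qquad |Z|\le GQ|P|,\tag{1}$$
$$\pi_a(f)=\pi_b(f')\text{ and }a\ne b\quad\Longrightarrow\quad f'\in C_a.\tag{2}$$

*Proof.* See Appendix B. ∎

### 3.2 Library Compression

Fix an integer $\ell$. A *library* is a collection of bit strings, called symbols, of a common length $\ell/r$, where $r$ is an integer. Each node has a *request*, which is a list of at most $r$ of these symbols and hence has at most $\ell$ bits. Requests may overlap. The *size* of the library is its total length divided by $\ell$.

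*Lemma 3*: Take $G$ and $P$ from Lemma 2. Consider a library of size at most $N$, where $G^2\le N\le n$, whose symbol length is divisible by $|P|$. One can form $K+1$ tokens of at most $G^3\ell$ bits each with the following property.

For every assignment of distinct tokens to the nodes, there is a new library of size at most $N/G$, with symbols $|P|$ times shorter, such that each node can compute its old request from its token and its new request. Encoding and decoding use only XORs, in a pattern determined by the old request lists and the assignment.

*Proof.* Apply Lemma 2 with $Q=N/G^2$. Cut each symbol $X$ into equal pieces $X[f]$, $f\in P$. Token $a$ consists of the pieces $X[f]$ with $f\in C_a$, for all symbols $X$. By (1), it has at most $N\ell G/Q=G^3\ell$ bits.

Let node $u$ hold token $a(u)$, and let $X_{u,i}$ be the $i$-th symbol of its request. For $1\le i\le r$ and $z\in Z$, define the new symbol
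$$X'_{i,z}=\bigoplus_{(u,f):\ \pi_{a(u)}(f)=z}X_{u,i}[f],\tag{3}$$
omitting nodes that request fewer than $i$ symbols. There are $r|Z|$ new symbols of length $\ell/(r|P|)$. The new size is therefore $|Z|/|P|\le GQ=N/G$.

The new request of $u$ lists the symbols (3) to which $u$ contributes. There are at most $r|P|$ of them, as required.

Consider a piece $X_{u,i}[f]$ of the old request. If $f\in C_{a(u)}$, it is in the token of $u$. Otherwise it occurs in the requested symbol $X'_{i,z}$ with $z=\pi_{a(u)}(f)$. By injectivity, every other term of this symbol comes from another node, which holds a different label. By (2), all those terms are in the token of $u$, so $u$ can cancel them. ∎

The library shrinks by the factor $G$ while the bound $\ell$ on each request stays the same. The step can therefore be repeated with tokens of the same length.

### 3.3 Decoding Potential

We now consider an arbitrary linear or $S$-gate scheme. Fix a slot, renumbered as slot $0$, and an integer horizon $T\ge1$. Condition on the environment up to slot $0$.

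Let $I$ be the set of destinations of the packets generated in slot $0$, and suppose that $M=|I|\ge1$. For $u\in I$, let the *marked bit* $x_u$ be the first bit of the packet destined for $u$. Set all other source bits, past and future, to zero.

For $0\le t\le T$, the *state* $s_u(t)$ of node $u$ consists of the marked bit that $u$ generated and the packets that $u$ heard in slots $1,\dots,t$, with zeros for absent items. It has at most
$$F=1+TB$$
bits. Given the environment up to slot $t$, it is a fixed function of $x\in\{0,1\}^I$.

Call a map between bit strings *admissible* if it is affine, in the linear case, or computable with at most $TS$ gates, in the $S$-gate case. Fixing some inputs preserves admissibility. For $t<T$, a packet sent by $v$ in slot $t+1$ is an admissible function of $s_v(t)$.

A *decoder* is an admissible map with one output bit. A *pair decoder* is a function $\theta(s,s')=\varphi(s,\psi(s'))$ of two states at the same time, where $\varphi$ is a decoder and $\psi$ is admissible.

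In the linear case there are at most $2^{2F+1}$ pair decoders at any given time. In the $S$-gate case, a pair decoder has a circuit with $g=2TS$ gates, so there are at most $(16(2F+g+2)^2)^{g+1}$ of them. Their number is thus at most $e^{\Lambda}$, where
$$\Lambda=O(TB)\ \text{ (linear)},\qquad \Lambda=O\big(TS\log(2TSB)\big)\ \text{ ($S$-gate)}.\tag{4}$$

For a distribution $\nu$ on $\{0,1\}^I$, let $\mathrm{KL}(\nu)$ be its relative entropy, in nats, with respect to the uniform distribution. Define
$$c_t(u;\nu)=\max_{\text{decoders }\varphi}\ \mathbb E_\nu(-1)^{x_u+\varphi(s_u(t))}.$$
This lies in $[0,1]$, because both constant functions are decoders. For a parameter $A>0$, the *decoding potential* is
$$\Psi_t=\max_\nu\Big\{\frac AM\sum_{u\in I}c_t(u;\nu)-\mathrm{KL}(\nu)\Big\}.\tag{5}$$

The potential measures how well the destinations could decode after a common hint, minus the information in that hint. It thus credits side information that is useless now but may become useful later.

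We use the Gibbs variational principle. For any real function $h$ on $\{0,1\}^I$, the maximum of $\mathbb E_\nu h-\mathrm{KL}(\nu)$ equals $\ln\mathbb E_{\rm unif}e^{h}$, and it is attained at $\nu\propto e^h$.

*Lemma 4*: We have $\Psi_0\le3A^2/(2M)$. If $M_T$ of the $M$ packets are delivered by slot $T$, then $\Psi_T\ge AM_T/M$.

*Proof.* For the second claim, take $\nu$ uniform. Each delivered marked bit is the value of a decoder on $s_u(T)$, so its term in (5) has $c_T(u;\nu)=1$.

For the first claim, fix decoders $\varphi_u$ and put $g_u=(-1)^{x_u+\varphi_u(s_u(0))}$. Color the nodes with three colors so that each source differs from its destination. For $u\in I$, the state $s_u(0)$ then depends only on marked bits indexed by other colors. Hence, for uniform $x$, the variables $g_u$ within one color class are independent uniform signs. Hölder's inequality gives
$$\ln\mathbb E_{\rm unif}\exp\Big(\frac AM\sum_ug_u\Big)\le\frac M3\ln\cosh\frac{3A}M\le\frac{3A^2}{2M}.$$
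The variational principle completes the proof. ∎

The next lemma bounds the progress made in one slot.

*Lemma 5*: For $0\le t<T$ and every integer $k\ge2A$, conditionally on the environment up to slot $t$,
$$\mathbb E\Psi_{t+1}\le\Psi_t+F+\frac{8A^2}k+\frac AM\,k(\Lambda+2\ln n).\tag{6}$$

*Proof.* A *test* is a function of $x$ of the form $(-1)^{x_u+\theta(s_u(t),s_v(t))}$, where $u\in I$, $v$ is a node and $\theta$ is a pair decoder. Let $\mathcal N$ be the set of distributions proportional to $\exp(\frac Ak\sum_{i=1}^kh_i)$, where $h_1,\dots,h_k$ are tests. This set is determined before slot $t+1$, and
$$\ln|\mathcal N|\le k(\Lambda+2\ln n).\tag{7}$$

**Step 1: the maximum in (5) is nearly attained in $\mathcal N$.** Fix the environment of slot $t+1$. Let $\nu^*$ and decoders $\varphi_u$ attain $\Psi_{t+1}$. Each function
$$g_u=(-1)^{x_u+\varphi_u(s_u(t+1))}$$
is a test, because $u$ hears at most one transmitter.

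Draw $u_1,\dots,u_k$ independently and uniformly from $I$, and put
$$\bar g=\frac1M\sum_{u\in I}g_u,\qquad \hat g=\frac1k\sum_{i=1}^kg_{u_i},\qquad \hat\nu\propto e^{A\hat g}.$$
Then $\hat\nu\in\mathcal N$, and the variational principle gives
$$A\,\mathbb E_{\hat\nu}\hat g-\mathrm{KL}(\hat\nu)\ge A\,\mathbb E_{\nu^*}\hat g-\mathrm{KL}(\nu^*).\tag{8}$$
The right side has mean $\Psi_{t+1}$ over the sample.

Let $\hat\nu_i$ be defined like $\hat\nu$, with the $i$-th term deleted from the exponent. The ratio $\hat\nu/\hat\nu_i$ lies between $e^{-2A/k}$ and $e^{2A/k}$. Expectations of a $[-1,1]$-valued function under the two distributions therefore differ by at most $e^{2A/k}-1\le4A/k$.

Since $\hat\nu_i$ is independent of $u_i$, the variables $\mathbb E_{\hat\nu_i}g_{u_i}$ and $\mathbb E_{\hat\nu_i}\bar g$ have the same mean. Consequently, the mean of $\mathbb E_{\hat\nu}\hat g-\mathbb E_{\hat\nu}\bar g$ is at most $8A/k$. Averaging (8) and using $\mathbb E_{\hat\nu}g_u\le c_{t+1}(u;\hat\nu)$, we obtain
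$$\Psi_{t+1}\le\frac{8A^2}k+\max_{\nu\in\mathcal N}\Big\{\frac AM\sum_uc_{t+1}(u;\nu)-\mathrm{KL}(\nu)\Big\}.\tag{9}$$

**Step 2: random contacts help little more than the state of one node.** Define
$$\gamma(u,v;\nu)=\max_\theta\mathbb E_\nu(-1)^{x_u+\theta(s_u(t),s_v(t))}-c_t(u;\nu),\qquad \Gamma(\nu)=\max_v\sum_{u\in I}\gamma(u,v;\nu).$$
These quantities are determined before slot $t+1$. We have $0\le\gamma\le1$, since a pair decoder may ignore its second argument.

Let $Y(\nu)$ be the sum of $\gamma(u,v;\nu)$ over the pairs in which $u\in I$ hears $v$ in slot $t+1$. Whatever the transmitters send,
$$\sum_uc_{t+1}(u;\nu)\le\sum_uc_t(u;\nu)+Y(\nu).\tag{10}$$

Realize the channel contention by giving the nodes independent continuous priorities. Condition on the set of transmitters, their cells and their priorities. The remaining nodes are then independent. Each is conditioned only on avoiding the empty active cells and on not beating a transmitter in that transmitter's cell. This event has probability at least $1-\alpha^{-2}$.

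Each remaining node thus hears a given transmitter with probability at most $9/(m^2(1-\alpha^{-2}))$. There are at most $m^2/\alpha^2$ transmitters, and they hear nothing. Using $e^y\le1+2y$ on $[0,1]$ and $\alpha\ge5$, we get
$$\mathbb Ee^{Y(\nu)}\le\exp\Big(\frac{18\,\Gamma(\nu)}{\alpha^2-1}\Big)\le e^{\Gamma(\nu)}.$$
Jensen's inequality now gives
$$\mathbb E\max_{\nu\in\mathcal N}\{Y(\nu)-\Gamma(\nu)\}\le\ln\sum_{\nu\in\mathcal N}\mathbb Ee^{Y(\nu)-\Gamma(\nu)}\le\ln|\mathcal N|.\tag{11}$$

**Step 3: the state of one node is a cheap hint.** Fix $\nu$ and a node $v$. Let $p_s$ be the probability under $\nu$ that $s_v(t)=s$, and let $\nu_s$ be the corresponding conditional distribution.

A pair decoder with its second argument fixed is a decoder. Hence
$$c_t(u;\nu)+\gamma(u,v;\nu)\le\sum_sp_s\,c_t(u;\nu_s).$$
Moreover,
$$\sum_sp_s\mathrm{KL}(\nu_s)=\mathrm{KL}(\nu)-\sum_sp_s\ln p_s\le\mathrm{KL}(\nu)+F.$$
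Apply definition (5) to each $\nu_s$, average over $s$, and maximize over $v$. This yields
$$\frac AM\Big(\sum_uc_t(u;\nu)+\Gamma(\nu)\Big)-\mathrm{KL}(\nu)\le\Psi_t+F.\tag{12}$$

Combining (9), (10) and (12) gives
$$\Psi_{t+1}\le\Psi_t+F+\frac{8A^2}k+\frac AM\max_{\nu\in\mathcal N}\{Y(\nu)-\Gamma(\nu)\}.$$
Now (6) follows from (11) and (7). ∎

## 4 Delay and Throughput

We now apply the framework to obtain an achievable delay and a lower bound.

*Definition 1*: The end-to-end delay of a packet is its delivery slot minus its generation slot. It is at least $1$, and it is infinite if the packet is never delivered.

*Definition 2*: The expected end-to-end delay of a scheme is
$$D=\limsup_{t\to\infty}\frac1{n\lambda t}\,\mathbb E\big[\text{total delay of the packets generated in the first $t$ slots}\big].$$
A scheme supports per node throughput $\lambda$ if $D<\infty$.

*Theorem 1*: There is an absolute constant $C$ such that the following holds in the MANET of Section 2 for all sufficiently large $n$. Suppose that
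$$\frac{C\ln\ln n}{\ln n}\le\varepsilon\le\frac12,\qquad B\ge n^{C\varepsilon^{-3}\ln(1/\varepsilon)},\qquad\lambda\le n^{-\varepsilon}.$$
Then a distributed linear scheme delivers the packets of every flow in order with
$$D\le n^{\varepsilon}.$$
The scheme uses at most $n^2B$ XOR gates per node per slot. Apart from one-bit handshake replies, all its control information travels inside the $B$-bit packets.

*Proof.* **Parameters.** Take $\rho=\varepsilon/(8c_0)$ in Lemma 2, which is allowed when $C\ge8c_0$. Then $G=n^{\varepsilon/8}\ge\ln n$. Let $J$ be the least integer with $n/G^J<G^2$. We have
$$J\le\frac1{c_0\rho}\le\ln n,\qquad |P|^J\le n^{\rho^{-3}\ln(1/\rho)}.$$
Choose $C$ so large that the hypothesis implies $B\ge n^3|P|^J$.

Put $\omega=\log_2K+1$. Let $\ell$ be the least multiple of $\omega|P|^J$ with $n\ell\ge B+2$, so that $n^2\le\ell\le2B/n$. All tokens are padded to $\sigma=\lfloor G^3\ell\rfloor$ bits. This length satisfies the conditions of Lemma 1 and is large enough for a list of $n$ labels.

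Time is divided into frames, and each frame runs Algorithm 1.

**Algorithm 1: One frame**

1. Each source forms a message of $n\ell$ bits. It contains the head-of-line packet, the parity of that packet's sequence number, and a bit indicating whether the source queue is nonempty. Using a Reed–Solomon code over $\mathbb F_{2^\omega}$, the source forms $K+1$ shares of $\ell$ bits, any $n$ of which determine the message. The shares are scattered as tokens.
2. Each node *announces* the labels it kept, by a scatter in which all its tokens contain the list of these labels.
3. Each node $v$ forms a library of size $n$ from the $n$ shares it kept. In this library, node $u$ requests the share that came from the source of $u$.
4. The following is repeated $J$ times. Each node scatters the tokens of Lemma 3 for its library. All nodes announce the labels they kept. Each node then replaces its library by the new library of Lemma 3.
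5. Each node scatters tokens that all contain its entire final library, which has at most $G^2\ell$ bits.
6. For every $v$, node $u$ reads its request from the final library of $v$ and reverses the $J$ compression steps. It obtains $n$ distinct shares and decodes its message. It delivers the packet if there is one and its parity shows that it is new.
7. In a last scatter, each node reports the parity of the number of packets it has delivered. A source removes its head-of-line packet when this report acknowledges it.

A node that misses a token, or keeps one flagged as blank, gives up for the rest of the frame. It continues to relay tokens, but originates only blank ones and delivers nothing. All tokens are erased at the end of the frame.

**Correctness.** If a node reaches step 6 without giving up, then every node completed steps 1–4. The announcements give it all labels, and hence all request lists and XOR patterns. Lemma 3 shows that it decodes correctly.

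A source offers its next packet only after the current one has been acknowledged. The parity bit therefore ensures that packets are delivered in order and without duplicates. Labels, flags and queue lengths depend only on the environment, and all operations on contents are $\mathbb F_2$-linear. Thus the scheme is linear.

**Frame length.** A frame consists of $2J+4$ scatters. By Lemma 1, its length is $T_f=O(G^3\log^4n)$. For large $n$,
$$6T_f\le G^3\ln^5n\le G^8=n^\varepsilon.\tag{13}$$

**Queueing delay.** Call a frame *good* if all its scatters succeed. Frames are good independently of each other and of the traffic, each with probability at least $1-(2J+4)/n^2\ge3/4$. If a source queue is nonempty at the start of a good frame, its head-of-line packet has been delivered and removed by the end of that frame.

Let $q_i$ be the length of one source queue at the start of frame $i$. Let $\chi_i$ indicate that the frame is good, and let $\xi_i$ count the packets generated during it. Then
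$$q_{i+1}\le(q_i-\chi_i)^++\xi_i.$$
By (13), $\lambda T_f\le1/4$, so $\mathbb E2^{\xi_i}\le e^{1/4}<4/3$. It follows that
$$\mathbb E2^{q_{i+1}}\le\frac43\Big(\frac58\,\mathbb E2^{q_i}+\frac38\Big).$$
Induction from the empty queue gives $\mathbb E2^{q_i}\le3$, and therefore $\mathbb Eq_i\le2$.

Consider a packet generated in a given slot of frame $i$. Its expected position in the queue at the start of frame $i+1$ is at most $2+1/4+1=13/4$. The expected number of frames needed for each further good frame is at most $4/3$. Its expected delay is thus at most $(1+13/3)T_f<6T_f\le n^\varepsilon$.

**Gate count.** At each node, Reed–Solomon encoding and decoding take $O(Kn\ell\omega)$ XORs per frame. The compression steps and their reversal take $O(Jn^2\ell)$ XORs. The total is $O(nB\log^2n)$, which is at most $n^2B$ for large $n$. ∎

The second theorem shows that the polynomial resources in Theorem 1 cannot be avoided.

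*Theorem 2*: In the MANET of Section 2, consider a scheme with $B$-bit packets that supports per node throughput $\lambda$ with expected end-to-end delay $D$. In-order delivery is not required.

(a) If the scheme is linear, then $n\lambda=O\big(D^5B(B+\log n)\big)$.

(b) If it is an $S$-gate scheme, then $n\lambda=O\big(D^5BS\log n\big)$.

*Proof.* By Definition 2, there is a slot whose packets have expected total delay at most $2Dn\lambda$. Take it as slot $0$ of Section 3.3, and let $T=\lceil4D\rceil\le5D$. We have $\mathbb EM=n\lambda$, and Markov's inequality gives
$$\mathbb EM_T\ge n\lambda/2.\tag{14}$$
Delivery times do not depend on contents, so setting the unmarked bits to zero does not change $M_T$.

Condition on the environment up to slot $0$, and suppose that $M\ge1$. Summing (6) over $t$ and applying Lemma 4, the conditional mean of $M_T$ is at most
$$\frac{3A}2+M\Big(\frac{TF}A+\frac{8TA}k\Big)+Tk(\Lambda+2\ln n).$$
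This bound also holds when $M=0$.

Choose $A=8TF$ and $k=64TA$. The coefficient of $M$ becomes $1/4$, and $Tk=O(T^4B)$. Taking expectations and using (14), we obtain
$$n\lambda=O\big(T^4B(\Lambda+\log n)\big).\tag{15}$$

Part (a) follows from (4). Part (b) is trivial if one of $D$, $B$, $S$ exceeds $n$. Otherwise (4) gives $\Lambda=O(TS\log n)$, and (15) proves part (b). ∎

## 5 Performance Analysis

For comparison, we first record the tradeoff of Neely and Modiano [3] in a form that covers the present model and every packet length.

*Lemma 6*: Every separable scheme satisfies $D\ge n\lambda/120$.

*Proof.* Assume $D<\infty$ and let $T=\lceil4D\rceil$. As in (14), there is a window of $T$ slots whose packets include, in expectation, at least $n\lambda T/2$ with delay at most $T$. Fix the contents of all packets generated outside this window.

During the $2T$ slots from the start of the window, a node $v$ acquires at most $3TB$ bits that are not fixed. Let $h_{uv}$ count those that it currently holds for the flow to $u$.

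The packets of the window that $u$ delivers are determined by the bits that the transmitters it hears hold for its flow. Their total length is therefore at most the sum of $h_{uv}$ over these contacts. In each slot, $u$ hears a given $v$ with probability at most $1/(n-1)$, independently of the past. Summing over slots and nodes gives
$$\frac{n\lambda TB}2\le2T\cdot\frac{3nTB}{n-1}\le12T^2B.$$
Since $T\le5D$, the lemma follows. ∎

The table compares the results at throughput $\lambda=n^{-\beta}$, for fixed $0<\beta<1$, $b>0$ and $0<\varepsilon\le\min\{\beta,1/2\}$.

| Schemes | Resources | Delay $D$ |
|---|---|---|
| All separable schemes | any $B$ | $\Omega(n^{1-\beta})$ |
| All linear schemes | $B\le n^b$ | $\Omega(n^{(1-\beta-2b)/5})$ |
| All $S$-gate schemes | $BS\le n^b$ | $\Omega\big((n^{1-\beta-b}/\log n)^{1/5}\big)$ |
| Algorithm 1 | $B\ge n^{C\varepsilon^{-3}\ln(1/\varepsilon)}$ | at most $n^\varepsilon$ |

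*Corollary 1*: Fix $0<\varepsilon<1/6$. Let $B^*$ be the least packet length for which a linear scheme achieves $D\le n^\varepsilon$ at $\lambda=n^{-\varepsilon}$. As $n\to\infty$,
$$B^*=\Omega\big(n^{1/2-3\varepsilon}\big)\qquad\text{and}\qquad B^*\le\big\lceil n^{C\varepsilon^{-3}\ln(1/\varepsilon)}\big\rceil.$$
Every $S$-gate scheme achieving this point has $BS=\Omega(n^{1-6\varepsilon}/\log n)$, and polynomial $B$ and $S$ suffice.

*Proof.* Substitute $\lambda=n^{-\varepsilon}$ and $D\le n^\varepsilon$ in Theorem 2, and apply Theorem 1. ∎

*Corollary 2*: If $B\ge\exp(\ln^4n)$ and $n$ is large, a linear scheme supports $\lambda=(\ln n)^{-C}$ with $D\le(\ln n)^C$.

*Proof.* Take $\varepsilon=C\ln\ln n/\ln n$ in Theorem 1. The required value of $\ln B$ is $O(\ln^4n/(\ln\ln n)^2)$. ∎

*Remark*: These results are asymptotic, and the packets required by Theorem 1 are far longer than those used in practice. Theorem 2 does not cover nonlinear schemes with unrestricted computation.

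## 6 Conclusion

In a constant-density MANET with i.i.d. mobility, the length of a packet cannot be normalized away once flows are coded together. With packets of polynomial length, XOR coding achieves throughput $n^{-\varepsilon}$ and end-to-end delay $n^\varepsilon$ for any fixed $\varepsilon\in(0,1/2]$. With packets of length $n^{o(1)}$, every binary linear scheme has polynomial delay at that throughput. The same holds for nonlinear schemes with such packets that use $n^{o(1)}$ gates per node per slot. Two questions remain open: the exact exponent of the required packet length, and whether short packets force polynomial delay when computation is unrestricted.

## Appendix A: Proof of Lemma 1

Tokens with label $0$ stay at their origins. Let $k=2^h$ be the largest power of two not exceeding $\min\{n/4,B/(2\sigma)\}$. Then $k\ge4$ and $k$ divides $K$. The remaining tokens are handled in $K/k$ successive *runs*. In each run, every node launches $k$ of its tokens, indexed by the words $w\in\{0,1\}^h$.

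Let $\kappa$ be the probability that a given node is a transmitter with another node in its coverage cells. Considering the case in which it is alone in an active cell, we get
$$\kappa\ge\alpha^{-2}\big[(1-1/m^2)^{n-1}-(1-9/m^2)^{n-1}\big]=\Omega(1).$$

**Description of a run:** A run has $h$ stages of $W=\lceil8\log_2n/\kappa\rceil$ slots each. In stage $i$, a transmitter that has not yet sent in this stage picks a uniformly random other node in its coverage cells. It asks whether that node has already accepted a transfer in this stage.

If the answer is no, the transmitter transfers all tokens of this run with $w_i=1$ that it held at the start of the stage. An empty transfer also counts. Other listeners ignore the packet. A node that has not sent by the end of the stage drops the tokens it should have sent.

The transfers of a stage form a partial injection on the nodes. By induction, after every stage each node holds at most one token of the run with any given word. A transfer therefore contains at most $k/2$ tokens. The header of a token, consisting of its origin, label and blank flag, has at most $4\log_2n\le\sigma$ bits. Hence the transfer fits in one packet.

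The total duration is $(K/k)hW=O((1+n\sigma/B)\log^3n)$.

**Probability of dropping a token:** Let $U_t$ be the number of nodes that have not sent after $t$ slots of a stage. Exactly $U_t$ nodes have not accepted, so at least $U_t(U_t-1)$ ordered pairs can still make a transfer. By symmetry, each such pair does so in the next slot with probability $\kappa/(n-1)$. Transfers within one slot involve disjoint pairs. Hence
$$\mathbb EU_{t+1}\le\mathbb EU_t-\frac{\kappa\,\mathbb E[U_t(U_t-1)]}{n-1}.$$

Put $p_t=(\mathbb EU_t-1)/(n-1)$, which is nonincreasing. While $p_t\ge0$, Jensen's inequality gives $p_{t+1}\le p_t-\kappa p_t^2$. Thus $1/p_{t+1}\ge1/p_t+\kappa$ whenever $p_{t+1}>0$, and so $p_W\le1/(\kappa W)$.

By symmetry, a given node fails to send with probability at most $1/n+1/(\kappa W)$. The transfers of different stages are independent. A given token is therefore dropped during its run with probability at most
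$$h\Big(\frac1n+\frac1{\kappa W}\Big)\le\frac14.$$

**Probability of a collision:** Consider two tokens with the same origin in the same run. Let $i$ be the last position at which their words differ. After stage $i$, they are subject to the same injections. They can therefore finish at the same node only if they are together at the end of stage $i$. In that stage one token stays, and the other moves to its node with probability at most $1/(n-1)$.

**Probability of success:** Each token survives and avoids all other tokens of its origin and run with probability at least
$$\frac34-\frac{k-1}{n-1}\ge\frac12.$$
So the expected number of nodes other than $v$ that end the run with one of these tokens of $v$ is at least $k/2-1\ge k/4$. By symmetry, a given node $u\ne v$ does so with probability at least $k/(4n)$.

Runs are independent, so $u$ misses all tokens of $v$ with probability at most $e^{-K/(4n)}\le n^{-4}$. A union bound over $(u,v)$ completes the proof. ∎

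## Appendix B: Proof of Lemma 2

All implied constants in this appendix are absolute. Put
$$d=\lceil8\rho^{-2}\ln n\rceil,\qquad s=\rho^{-3}.$$
On $\mathbb R^d$, use the normalized inner product $\langle f,g\rangle=\frac1d\sum_if_ig_i$ and its norm.

For two independent uniform vectors $w,w'\in\{\pm1\}^d$, Hoeffding's inequality gives $\Pr(|\langle w,w'\rangle|>\rho)\le2n^{-4}$. Since $K+1\le n^2$, a union bound yields unit vectors $w_0,\dots,w_K\in\{\pm1\}^d$ with
$$|\langle w_a,w_b\rangle|\le\rho\qquad(a\ne b).\tag{16}$$

**Construction of $P$:** Let $P=\{f\in\mathbb Z^d:\|f\|\le s\}$. The unit ball of our norm has volume $V\le(2\pi e)^{d/2}$, and a unit cube lies within distance $1/2$ of its center. A ball of radius $R\ge1/2$, with any center, therefore contains between $V(R-1/2)^d$ and $V(R+1/2)^d$ lattice points.

It follows that
$$|P|\le(10s)^d=n^{O(\rho^{-2}\ln(1/\rho))}.$$
It also follows that a ball of radius $R\ge s/2$ contains at most
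$$(R/s)^de^{2d/s}|P|\le(R/s)^dn^{18\rho}|P|\tag{17}$$
lattice points.

**Construction of $C_a$:** Put $L=s\sqrt{2\ln Q/d}$, so that $L\le s\rho/2$. Define
$$C_a=\{f\in P:|\langle f,w_a\rangle|\ge L\}.$$
If $f\in P$ and $\langle f,w_a\rangle\ge L$, then $\|f-Lw_a\|^2\le s^2-L^2$. The opposite sign is symmetric, so $C_a$ is covered by two balls of radius $\sqrt{s^2-L^2}$. By (17),
$$\frac{|C_a|}{|P|}\le2n^{18\rho}e^{-dL^2/(2s^2)}=\frac{2n^{18\rho}}Q.$$

**Construction of $\pi_a$:** Put $L'=(1+4\rho)L+1$. For $f\in P\setminus C_a$, let $j$ be the integer with
$$L'\le\langle f,w_a\rangle+j<L'+1,$$
and define
$$\pi_a(f)=(z,j),\qquad z=f+jw_a.$$
This map is injective, since $f=z-jw_a$. Because $|\langle f,w_a\rangle|<L$, we have $0<j<L'+L+1\le4L+2$. In particular, $\rho j\le4\rho L+1=L'-L$.

Suppose that $\pi_a(f)=\pi_b(f')=(z,j)$ with $a\ne b$. By (16),
$$\langle f',w_a\rangle=\langle z,w_a\rangle-j\langle w_b,w_a\rangle\ge L'-\rho j\ge L.$$
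Thus $f'\in C_a$, which proves (2).

**Size of $Z$:** Let $Z$ be the union of the images of the maps $\pi_a$. The integer $j$ takes at most $4L+2=O(\rho^{-2})$ values. The lattice point $z$ satisfies
$$\|z\|^2=\|f\|^2-\langle f,w_a\rangle^2+\langle z,w_a\rangle^2\le s^2+(L'+1)^2.$$
We have $(L'+1)^2=L^2+O(\rho L^2+L+1)$ and $d/s=O(\rho\ln n)$. Hence
$$\frac{d(L'+1)^2}{2s^2}=\ln Q+O(\rho\ln n).$$
By (17), $|Z|\le O(\rho^{-2})\,n^{O(\rho)}Q|P|$.

Finally, $n^\rho\ge\ln n\ge1/\rho$. Constant factors and the factor $\rho^{-2}$ are therefore absorbed into $n^{O(\rho)}$. A sufficiently large absolute constant $c_0$ gives (1) and the stated bound on $|P|$. ∎
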